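# A MIXTURE CRITERION FOR DISTINGUISHING ABSOLUTELY CONTINUOUS FROM SINGULAR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalley and Nobel proved that no decision rule consistently distinguishes absolutely continuous from singular distributions. We determine when convex prior information removes this obstruction. Suppose that the sampled distribution is known to lie in a weakly closed convex class or, more generally, in a countable union of analytic measure convex classes. Then a consistent rule exists if and only if no absolutely continuous distribution is a mixture of singular members of the class. On $\mathbb R^d$ the same criterion holds for alternatives of Hausdorff dimension at most $s<d$. We also show that, for every singular distribution $\sigma$ on $\mathbb R^d$, the smooth convolutions of $\sigma$ cannot be distinguished from its singular convolutions of the same dimension as $\sigma$.

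## 1. Introduction

Let $\mathcal X$ be a Polish space with a nonzero $\sigma$-finite Borel measure $\lambda$. When $\mathcal X$ is $\mathbb R^d$ or the torus $\mathbb T^d$, we take $\lambda$ to be Lebesgue measure. Let $\mathcal P$ be the space of Borel probability measures (*laws*) on $\mathcal X$, with the weak topology. Let $\mathcal A$ and $\mathcal S$ be the classes of laws that are absolutely continuous and singular with respect to $\lambda$. Write $\mu^n(g)=\int g\,d\mu^{\otimes n}$ and $\mu(g)=\mu^1(g)$.

A *decision rule* is a sequence of Borel functions $\phi_n:\mathcal X^n\to\{0,1\}$. A *randomized* rule may take values in $[0,1]$. A rule is *consistent for $\mathcal C_0$ against $\mathcal C_1$* if, for $i=0,1$ and every $\mu\in\mathcal C_i$,

$$\phi_n(X_1,\dots,X_n)\longrightarrow i\quad\text{almost surely} \tag{1.1}$$

when $X_1,X_2,\dots$ are i.i.d. with law $\mu$.

Lalley and Nobel [11] showed that on the real line no rule is consistent for $\mathcal A$ against $\mathcal S$, or against the laws of Hausdorff dimension $0$. We ask what happens when $\mu$ is known to belong to a class $\mathcal K$.

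The *barycenter* of a Borel probability $\pi$ on $\mathcal P$ is the law $b(\pi)=\int\mu\,\pi(d\mu)$. It is a *mixture of members of $\mathcal C$* if $\pi$ is carried by a Borel subset of $\mathcal C$. A class is *measure convex* if it contains $b(\pi)$ whenever $\pi$ is carried by a compact subset of the class. Call $\mathcal K$ *admissible* if it is a countable union of analytic (for instance, Borel) measure convex classes.

Every closed convex class is admissible. So is every class defined by countably many constraints $\mu(g_i)\le c_i$ with $g_i$ bounded and Borel. Countable unions allow for constraints with unknown constants.

**Theorem 1.** *Let $\mathcal K$ be admissible. There is a consistent rule for $\mathcal K\cap\mathcal A$ against $\mathcal K\cap\mathcal S$ if and only if no absolutely continuous law is a mixture of members of $\mathcal K\cap\mathcal S$. More precisely:*

(a) *If there is no such mixture, then there is a rule that is consistent for all of $\mathcal A$ against $\mathcal K\cap\mathcal S$. For each $\mu$ in these two classes, its error probability is at most $2ne^{-2\sqrt n}$ for all $n\ge n_0(\mu)$.*

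(b) *If there is such a mixture, then for every randomized rule there is a law $\mu\in\mathcal K\cap\mathcal S$ with*

$$\liminf_{n\to\infty}\mu^n(\phi_n)\le\sup_{f\in\mathcal K\cap\mathcal A}\ \liminf_{n\to\infty}f^n(\phi_n). \tag{1.2}$$

The criterion concerns the law of a single observation. It involves neither tests nor product measures, and no closure is taken.

On $\mathbb R^d$ or $\mathbb T^d$, let $\dim\mu$ be the infimum of the Hausdorff dimensions of Borel sets of full $\mu$-measure.

**Theorem 2.** *Theorem 1 remains true if $\mathcal S$ is replaced by any convex $G_\delta$ class $\mathcal G\subset\mathcal P$ disjoint from $\mathcal A$. For part* (a) *it suffices that $\mathcal K$ be analytic. In particular, $\mathcal G$ may consist of the laws whose singular part has mass at least $\delta\in(0,1]$, or, on $\mathbb R^d$ or $\mathbb T^d$, of the laws with $\dim\mu\le s$, where $0\le s<d$.*

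Both theorems of [11] follow on taking $\mathcal K=\mathcal P$, because the uniform law is a mixture of point masses. Part (b) also applies to classes that contain no laws of dimension $0$. For example, the uniform law on the unit square is a mixture of the laws of $(U,\,U+t \bmod 1)$, with $U$ uniform. Hence copulas with a density cannot be distinguished from copulas of dimension one.

Ordinary convexity is not enough in these theorems. On $\mathbb R$, the rule that reports $1$ when two observations coincide is consistent for $\mathcal A$ against the purely atomic laws. Thus (b) fails if $\mathcal G$ is the convex Borel class of purely atomic laws. It also fails if $\mathcal K$ is the convex hull of $\mathcal A$ and the point masses.

For convolutions, the null hypothesis can be reduced to smooth densities, and the dimension of the alternative can be kept fixed.

**Theorem 3.** *Let $\sigma$ be a singular law on $\mathbb R^d$ or $\mathbb T^d$, and let $B$ be a closed ball of positive radius. For every randomized rule there is a law $\nu$ on $B$ such that $\sigma*\nu$ is singular, $\dim(\sigma*\nu)=\dim\sigma$, and*

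$$\liminf_{n\to\infty}(\sigma*\nu)^n(\phi_n)\le\sup_g\ \liminf_{n\to\infty}(\sigma*g)^n(\phi_n), \tag{1.3}$$

*where $g$ ranges over the laws with $C^\infty$ densities supported in $B$.*

**Corollary 1.1.** *Let $\mathcal K$ be a nonempty class of laws on $\mathbb R^d$ or $\mathbb T^d$ that is closed under convolution with compactly supported laws.*

(i) *If $\mathcal K$ has a singular member, then no rule is consistent for the members of $\mathcal K$ with $C^\infty$ densities against $\mathcal K\cap\mathcal S$.*

(ii) *Let $s_*=\inf_{\mu\in\mathcal K}\dim\mu$. Then, with the infimum taken over all sequences of Borel estimators,*

$$\inf_{(\theta_n)}\ \sup_{\mu\in\mathcal K}\ \limsup_{n\to\infty}\mu^n\big(|\theta_n-\dim\mu|\big)=\frac{d-s_*}{2}. \tag{1.4}$$

*Proof.* Part (i) is immediate from Theorem 3. In (ii), the constant estimator $(d+s_*)/2$ gives the upper bound. For the lower bound we may assume that $0\le\theta_n\le d$. Let $r$ be the supremum in (1.4), and let $\sigma\in\mathcal K$ have dimension $s<d$; if there is no such $\sigma$, there is nothing to prove. For $\phi_n=1-\theta_n/d$, the right side of (1.3) is at most $r/d$. Hence some $\mu\in\mathcal K$ of dimension $s$ has $\limsup\mu^n(\theta_n)\ge d-r$. This gives $r\ge d-r-s$, and (1.4) follows on taking the infimum over $s$. □

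Thus a bound on the Fourier transform, or on the masses of balls, makes the problem solvable only if it excludes singular laws altogether. For instance, consider the laws on $\mathbb T$ with $\hat\mu(k)=O(w(|k|))$, where $w$ is positive and decreasing and $\inf_k w(2k)/w(k)>0$. If $\sum w(k)^2<\infty$, all of them have densities. If $\sum w(k)^2=\infty$, one of them is singular, by Körner's form of the Ivašev-Musatov theorem [9], and so no consistent rule exists. In particular, smooth densities cannot be distinguished from singular laws whose Fourier coefficients are $O((|k|\log|k|)^{-1/2})$.

Section 4 gives exact criteria in two further cases: closed convex translation invariant null hypotheses, and invariant laws of a Borel map.

**Earlier work.** Dembo and Peres [4] showed that hypotheses contained in disjoint $F_\sigma$ sets admit a consistent rule. Their converse assumes densities in $L^p$, $p>1$, and so does not cover singular laws. Boeken, Skapinakis, Genin and Mooij [2] obtain a converse without densities, but for rules with open decision regions. Devroye and Lugosi [5] study which properties of a density can be tested.

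For Borel rules, Ermakov [7] reduces consistency to the existence of countable decompositions into uniformly distinguishable pieces. Le Cam and Schwartz [13] give conditions in terms of all the product measures. Ramdas [15] characterizes power-one sequential testing by countable families of events in the product spaces.

The closest relative of our criterion is the theorem of Kraft and Le Cam [10], extended by Larsson, Ruf and Ramdas [12]. It expresses the minimax error at a fixed sample size through the distance between closed convex hulls. Theorem 1 concerns pointwise consistency, and uses actual mixtures in place of those hulls. Barycenters play related roles in Choquet's theorem on affine functions of the first Baire class [14], in the separation of orthogonal measure convex sets [17], and in the duality for the modulus of a family of measures [1].

## 2. Construction of Singular Mixtures

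In this section we start from a rule and construct a mixture on which it fails. We repeatedly replace a mixing measure by a more concentrated one, while changing finitely many prescribed expectations only slightly.

*Note.* Random concentration, controlled by a bound on coincidences in the sample, is the idea of [11, Proposition 2.7]. Here it is applied to the mixing measure. The passage to the limit is a Baire category argument.

Let $\|\cdot\|$ denote the total variation norm. Let $\rho$ be the bounded Lipschitz metric on $\mathcal P$. It induces the weak topology and is jointly convex in its two arguments. Topological terms refer to the weak topology unless another is named.

### 2.1. Classes of Alternatives.

**Lemma 2.1.** *The laws whose singular part has mass at least $\delta$ form a convex $G_\delta$ class. On $\mathbb R^d$ or $\mathbb T^d$, so do the laws with $\dim\mu\le s$, for each $s\ge0$.*

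*Proof.* The first class is convex because the singular mass is an affine function of $\mu$. The second is convex because the dimension of a union of two sets is the larger of their dimensions.

For the first class we may replace $\lambda$ by an equivalent probability. Then $\mu$ belongs to the class if and only if, for every $k$, there is an open set $U_k$ with

$$\lambda(U_k)<2^{-k},\qquad \mu(U_k)>\delta-2^{-k}.$$

Necessity follows from outer regularity. For sufficiency, $\limsup U_k$ is $\lambda$-null and has $\mu$-measure at least $\delta$.

Similarly, $\dim\mu\le s$ if and only if, for every $k$, there is a countable union $U_k$ of open balls $B_{ki}$ with

$$\sum_i(\operatorname{diam}B_{ki})^{s+1/k}<2^{-k},\qquad\mu(U_k)>1-2^{-k}.$$

Necessity follows from the definition of dimension. For sufficiency, $\limsup U_k$ has full $\mu$-measure and has zero $t$-dimensional Hausdorff measure for every $t>s$.

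Since $\mu\mapsto\mu(U)$ is lower semicontinuous for open $U$, in both cases the condition for a fixed $k$ defines an open subset of $\mathcal P$. □

### 2.2. Sampling from a Random Mixture.

**Lemma 2.2.** *Let $\mu=\sum_i p_i\mu_i$ be a finite convex combination of laws. Let $I_1,\dots,I_N$ be i.i.d. with distribution $(p_i)$, and put $M=N^{-1}\sum_{j=1}^N\mu_{I_j}$. For every Borel $g:\mathcal X^n\to[0,1]$,*

$$E\big(M^n(g)-\mu^n(g)\big)^2\le 3n^2/N. \tag{2.1}$$

*Proof.* Put $Z=M^n(g)$ and $z=\mu^n(g)$. Then $Z$ is the average, over $(j_1,\dots,j_n)\in\{1,\dots,N\}^n$, of the integrals of $g$ against $\mu_{I_{j_1}}\otimes\cdots\otimes\mu_{I_{j_n}}$. A term with distinct indices has expectation $z$. The remaining terms lie in $[0,1]$, and their proportion is at most $\binom n2/N$. Hence $|EZ-z|\le n^2/(2N)$.

The same bound, applied to $g\otimes g$ on $\mathcal X^{2n}$, gives $|EZ^2-z^2|\le2n^2/N$. Now use the identity $E(Z-z)^2=(EZ^2-z^2)-2z(EZ-z)$. □

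### 2.3. Concentrating the Mixing Measure.

For the rest of this section, fix a convex $G_\delta$ class $\mathcal G$, a compact metric space $T$, and a continuous map $t\mapsto\sigma_t$ from $T$ into $\mathcal G$. For a law $\nu$ on $T$, put

$$\sigma_\nu=\int\sigma_t\,\nu(dt).$$

The map $\nu\mapsto\sigma_\nu$ is weakly continuous, and $\|\sigma_\nu-\sigma_{\nu'}\|\le\|\nu-\nu'\|$.

The *fine topology* on $\mathcal P$ is generated by the maps $\mu\mapsto\mu^n(g)$, where $n\ge1$ and $g:\mathcal X^n\to[0,1]$ is Borel; this is the topology of [13]. Weakly open sets are finely open, and finely open sets are open in total variation.

**Lemma 2.3.** *Let $\nu$ be a law on $T$, let $V$ be a finely open set containing $\sigma_\nu$, and let $O$ be a weakly open set containing $\mathcal G$. Then there is a law $\nu'\ll\nu$ with $\sigma_{\nu'}\in V\cap O$.*

*Proof.* The set $V$ contains a set of the form

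$$\{\mu:\ |\mu^{n_l}(g_l)-\sigma_\nu^{n_l}(g_l)|<\eta\ \text{ for } l=1,\dots,L\}.$$

Fix $N>3\eta^{-2}\sum_l n_l^2$. The set

$$C=\Big\{N^{-1}\sum_{j=1}^N\sigma_{t_j}:\ t_1,\dots,t_N\in T\Big\}$$

is compact, and it lies in $\mathcal G$ by convexity. Hence there is an $r>0$ such that $O$ contains every law at distance at most $r$ from $C$.

Partition $T$ into finitely many Borel sets $T_i$ such that $\rho(\sigma_t,\sigma_{t'})\le r$ for $t,t'\in T_i$, and discard the $\nu$-null ones. Put $p_i=\nu(T_i)$ and $\nu_i=\nu(\,\cdot\mid T_i)$. Draw $I_1,\dots,I_N$ independently from $(p_i)$, and set $\nu'=N^{-1}\sum_j\nu_{I_j}$.

Every outcome satisfies $\nu'\ll\nu$. Since $\rho(\sigma_{\nu_i},\sigma_t)\le r$ for $t\in T_i$, every outcome also satisfies $\sigma_{\nu'}\in O$. By Lemma 2.2, Markov's inequality and the choice of $N$, some outcome satisfies $\sigma_{\nu'}\in V$. □

### 2.4. Passage to the Limit.

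**Proposition 2.4.** *Let $\pi$ be a law on $T$, and let $\mathcal D$ be a subset of the laws $\nu\ll\pi$ that is dense among them in total variation. For every randomized rule there is a law $\nu$ on $T$ such that $\sigma_\nu\in\mathcal G$ and*

$$\liminf_n\sigma_\nu^n(\phi_n)\le\alpha:=\sup_{\nu'\in\mathcal D}\liminf_n\sigma_{\nu'}^n(\phi_n). \tag{2.2}$$

*Proof.* Write $\mathcal G=\bigcap_{k\ge1}O_k$ with each $O_k$ weakly open. We construct laws $\nu_k\in\mathcal D$, increasing integers $n_k$, and decreasing finely open sets $V_k\ni\sigma_{\nu_k}$. Start with any $\nu_0\in\mathcal D$, with $n_0=0$ and $V_0=\mathcal P$.

At step $k$, Lemma 2.3 provides $\nu'\ll\nu_{k-1}\ll\pi$ with $\sigma_{\nu'}\in V_{k-1}\cap O_k$. This set is open in total variation, so it also contains $\sigma_{\nu_k}$ for some $\nu_k\in\mathcal D$. By the definition of $\alpha$, choose $n_k>n_{k-1}$ with

$$\sigma_{\nu_k}^{n_k}(\phi_{n_k})<\alpha+1/k.$$

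By outer regularity there is a lower semicontinuous function $\psi_k:\mathcal X^{n_k}\to[0,1]$ such that $\psi_k\ge\phi_{n_k}$ and $\sigma_{\nu_k}^{n_k}(\psi_k)<\alpha+1/k$. Choose an open $\rho$-ball $W_k$ about $\sigma_{\nu_k}$ whose closure lies in $O_k$, and put

$$V_k=V_{k-1}\cap W_k\cap\{\mu:\ \mu^{n_k}(\psi_k)<\alpha+1/k\}.$$

Since $T$ is compact, a subsequence of $(\nu_j)$ converges weakly to a law $\nu$. Along this subsequence, $\sigma_{\nu_j}$ and each of its finite powers converge weakly to $\sigma_\nu$ and its corresponding power.

Fix $k$. For all $j\ge k$ we have $\sigma_{\nu_j}\in V_k$. Therefore $\sigma_\nu\in\overline{W_k}\subset O_k$ and, by lower semicontinuity,

$$\sigma_\nu^{n_k}(\phi_{n_k})\le\sigma_\nu^{n_k}(\psi_k)\le\alpha+1/k.$$

As $k$ is arbitrary, both conclusions follow. □

## 3. Construction of Decision Rules

We now prove the converse. We first give a covering condition that yields a consistent rule. We then show that, when an analytic class cannot be covered in this way, a random walk on a tree of densities produces an absolutely continuous mixture of its members.

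*Note.* Lemma 3.1 is the scheme of Cover [3] and Dembo and Peres [4], with Borel statistics. Pruning an analytic set by a $\sigma$-ideal is a familiar device in descriptive set theory; see Solecki [16]. Approximate martingales built from convex combinations come from the study of the Radon–Nikodým property [6].

### 3.1. Rules from Countable Covers.

A *cell* is a set $\{\mu\in\mathcal P:h(\mu)>0\}$, where

$$h(\mu)=\eta-\max_{l\le L}|\mu(g_l)-a_l|, \tag{3.1}$$

the functions $g_l:\mathcal X\to[0,1]$ are Borel, $\eta>0$, and the $a_l$ are real. Cells are open in total variation, and the empty set is a cell.

Call a set *countably closed* if its complement is a countable union of cells. Every weakly closed set is countably closed, because the weak topology is second countable and has a base of cells.

**Lemma 3.1.** *Suppose that each of the classes $\mathcal C_0,\mathcal C_1$ is covered by countably many countably closed sets that miss the other class. Then there is a consistent rule for $\mathcal C_0$ against $\mathcal C_1$. For each $\mu\in\mathcal C_0\cup\mathcal C_1$, its error probability is at most $2ne^{-2\sqrt n}$ for all large $n$.*

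*Proof.* List the sets of both covers as $F_1,F_2,\dots$, and let $\ell(i)\in\{0,1\}$ indicate the cover from which $F_i$ comes. Write

$$\mathcal P\setminus F_i=\bigcup_{j\ge1}\{h_{ij}>0\},$$

with each $h_{ij}$ of the form (3.1). List all the functions that occur in the $h_{ij}$ as $g_1,g_2,\dots$.

Let $\hat\mu_n$ be the empirical law. Say that $i$ is *refuted* at time $n$ if $h_{ij}(\hat\mu_n)>n^{-1/4}$ for some $j\le n$ such that $h_{ij}$ involves only $g_1,\dots,g_n$. Put $\phi_n=\ell(i)$ for the least unrefuted $i\le n$, and put $\phi_n=0$ if there is none. This is a Borel function of the sample.

Fix $\mu\in\mathcal C_0\cup\mathcal C_1$, and let $i_*$ be the least index with $\mu\in F_{i_*}$. Then $\ell(i_*)$ is the correct decision. By Hoeffding's inequality, with probability at least $1-2ne^{-2\sqrt n}$,

$$\max_{l\le n}|\hat\mu_n(g_l)-\mu(g_l)|\le n^{-1/4}. \tag{3.2}$$

On this event $i_*$ is not refuted, since $h_{i_*j}(\mu)\le0$ for all $j$. For each $i<i_*$ there is a $j$ with $h_{ij}(\mu)>0$. So once $n$ exceeds a constant depending on $\mu$, the event (3.2) forces every $i<i_*$ to be refuted, and then $\phi_n=\ell(i_*)$. The Borel–Cantelli lemma gives consistency. □

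### 3.2. Small Classes and Core Points.

Call a class *small* if it is covered by countably many countably closed sets that miss $\mathcal A$. Subsets and countable unions of small classes are small.

Call $f\in\mathcal A$ a *core point* of $\mathcal C$ if $\mathcal C\cap V$ fails to be small for every cell $V$ containing $f$. A core point of $\mathcal C$ lies in the weak closure of $\mathcal C$, and it is a core point of every larger class.

**Lemma 3.2.** *A class that is not small has a core point.*

*Proof.* Suppose that $\mathcal C$ has no core point. Then every $f\in\mathcal A$ lies in a cell $V_f$ such that $\mathcal C\cap V_f$ is small. Since $L^1(\lambda)$ is separable, $\mathcal A$ is Lindelöf in total variation. Hence countably many of these cells cover $\mathcal A$. The complement of their union is countably closed and misses $\mathcal A$. So $\mathcal C$ is a countable union of small classes, and is small. □

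**Lemma 3.3.** *Let $f$ be a core point of $\mathcal C=\bigcup_{j\ge1}\mathcal C_j$, and let $D$ be the set of laws that are core points of at least one $\mathcal C_j$. Then $f$ is a limit in total variation of finite convex combinations of members of $D$.*

*Proof.* Suppose not. The Hahn–Banach theorem in $L^1(\lambda)$ gives a bounded Borel function $g$ and an $\eta>0$ such that

$$u(g)\ge f(g)+2\eta\quad\text{for all }u\in D. \tag{3.3}$$

All these measures have mass one, so an affine rescaling lets us assume that $0\le g\le1$.

The cell $V=\{\mu:|\mu(g)-f(g)|<\eta\}$ contains $f$, so $\mathcal C\cap V$ is not small. Hence some $\mathcal C_j\cap V$ is not small, and by Lemma 3.2 it has a core point $u$. Then $u\in D$. By (3.3), the cell $\{\mu:|\mu(g)-u(g)|<\eta\}$ contains $u$ and misses $V$. This is impossible for a core point of $\mathcal C_j\cap V$. □

### 3.3. Trees of Core Points.

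**Proposition 3.4.** *If an analytic class $\mathcal C$ is not small, then there is a probability $\pi$, carried by a compact subset of $\mathcal C$, such that $b(\pi)\in\mathcal A$.*

*Proof.* Let $p:\mathbb N^{\mathbb N}\to\mathcal P$ be continuous with image $\mathcal C$. For a finite word $s$, let $[s]$ be the set of sequences that begin with $s$, and put $\mathcal C_s=p([s])$. Then $\mathcal C_s=\bigcup_j\mathcal C_{sj}$.

We build a rooted tree in which each vertex has finitely many offspring. A vertex $v$ at depth $k$ carries a word $s_v$ of length $k$ and a core point $f_v$ of $\mathcal C_{s_v}$. The root carries the empty word and a core point of $\mathcal C$, which exists by Lemma 3.2. Given $v$ at depth $k$, Lemma 3.3 provides offspring $w$ and positive weights $q_w$ summing to one, such that each $s_w$ extends $s_v$ by one letter and

$$\Big\|f_v-\sum_w q_wf_w\Big\|\le2^{-k}. \tag{3.4}$$

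Let $v_0,v_1,\dots$ be the random path that starts at the root and moves from each vertex to its offspring $w$ with probability $q_w$. The words $s_{v_k}$ are the initial segments of a random sequence $a\in\mathbb N^{\mathbb N}$. Only finitely many words of each length occur in the tree, so $a$ takes values in a compact set. The distribution $\pi$ of $p(a)$ is therefore carried by a compact subset of $\mathcal C$.

Along every path, $f_{v_k}$ lies in the weak closure of $p([s_{v_k}])$. This set contains $p(a)$, and its $\rho$-diameter tends to zero by the continuity of $p$ at $a$. Hence $f_{v_k}\to p(a)$ weakly. By bounded convergence,

$$m_k:=Ef_{v_k}\longrightarrow b(\pi)\quad\text{weakly}.$$

On the other hand, each $m_k$ is absolutely continuous, and (3.4) gives $\|m_{k+1}-m_k\|\le2^{-k}$. So $m_k$ converges in total variation to an absolutely continuous law, which must be $b(\pi)$. □

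## 4. Distinguishability of Absolutely Continuous and Singular Measures

*Proof of Theorems 1 and 2.* By Lemma 2.1, it suffices to treat a convex $G_\delta$ class $\mathcal G=\bigcap_kO_k$ disjoint from $\mathcal A$, where each $O_k$ is open. The class $\mathcal S$ is the case $\delta=1$ of that lemma.

(a) The class $\mathcal C=\mathcal K\cap\mathcal G$ is analytic, and no mixture of its members is absolutely continuous. By Proposition 3.4 it is small. In the other direction, $\mathcal A$ is covered by the weakly closed sets $\mathcal P\setminus O_k$, which miss $\mathcal C$. Lemma 3.1 now gives the required rule.

(b) Write $\mathcal K=\bigcup_j\mathcal K_j$, with each $\mathcal K_j$ analytic and measure convex. Let $\pi_0$ be carried by $\mathcal K\cap\mathcal G$ and satisfy $b(\pi_0)\in\mathcal A$. Analytic sets are universally measurable, so some $\mathcal K_j\cap\mathcal G$ contains a compact set $T$ with $\pi_0(T)>0$. Put $\pi=\pi_0(\,\cdot\mid T)$ and $\sigma_t=t$.

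By measure convexity, $\sigma_\nu\in\mathcal K_j$ for every law $\nu$ on $T$. If $\lambda(E)=0$, then $\sigma_t(E)=0$ for $\pi$-almost every $t$. Hence $\sigma_\nu\in\mathcal K\cap\mathcal A$ whenever $\nu\ll\pi$. Proposition 2.4, with $\mathcal D$ the set of all laws $\nu\ll\pi$, yields (1.2) with $\mu\in\mathcal K\cap\mathcal G$.

For a consistent rule, the left side of (1.2) would be $1$ and the right side $0$. So no such rule exists. □

*Proof of Theorem 3.* Put $T=B$, $\sigma_t=\sigma*\delta_t$, and

$$\mathcal G=\mathcal S\cap\{\mu:\dim\mu\le\dim\sigma\}.$$

By Lemma 2.1 this is a convex $G_\delta$ class, and it contains every $\sigma_t$. Let $\pi$ be the uniform law on $B$, and let $\mathcal D$ consist of the laws with smooth densities supported in $B$. Proposition 2.4 gives a law $\nu$ on $B$ that satisfies (1.3) and has $\sigma*\nu\in\mathcal G$.

Finally, if $(\sigma*\nu)(E)=1$, then $\sigma(E-t)=1$ for some $t$. Hence $\dim(\sigma*\nu)\ge\dim\sigma$. □

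The next result identifies the closed convex translation invariant null hypotheses that can be distinguished from all singular laws.

**Corollary 4.1.** *On $\mathbb R^d$ or $\mathbb T^d$, let $\mathcal A_0\subset\mathcal A$ be convex, translation invariant and closed in total variation. There is a consistent rule for $\mathcal A_0$ against $\mathcal S$ if and only if the weak closure of $\mathcal A_0$ contains no singular law.*

*Proof.* Let $F$ be the weak closure. If $F$ misses $\mathcal S$, apply Lemma 3.1, covering $\mathcal A_0$ by $F$ and $\mathcal S$ by the $F_\sigma$ set $\mathcal P\setminus F$.

Conversely, suppose that $f_k\in\mathcal A_0$ converge weakly to $\sigma\in\mathcal S$, and let $g$ be a smooth, compactly supported probability density. The law $f_k*g$ is a Bochner integral in $L^1$ of translates of $f_k$, so it lies in $\mathcal A_0$. The densities of $f_k*g$ converge pointwise to that of $\sigma*g$, and hence in $L^1$ by Scheffé's lemma. Thus $\sigma*g\in\mathcal A_0$ for every such $g$, and Theorem 3 rules out a consistent rule. □

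Our last application uses the ergodic decomposition theorem [8]: every invariant law of a Borel map of a Polish space is a mixture of ergodic laws. The observations are still i.i.d.

**Corollary 4.2.** *Let $\mathcal K$ be the class of laws invariant under a Borel map of $\mathcal X$ into itself. There is a consistent rule for $\mathcal K\cap\mathcal A$ against $\mathcal K\cap\mathcal S$ if and only if every member of $\mathcal K\cap\mathcal A$ is a countable convex combination of ergodic laws.*

*Proof.* The class $\mathcal K$ is Borel and measure convex, so Theorem 1 applies.

Suppose that some $f\in\mathcal K\cap\mathcal A$ is not such a combination. Then its ergodic decomposition has a nonzero nonatomic part, which we normalize to a probability $\pi$. Distinct ergodic laws are mutually singular, so only countably many of them have a nonzero absolutely continuous part. Hence $\pi$ is carried by $\mathcal K\cap\mathcal S$. Since $b(\pi)\ll f$, Theorem 1(b) shows that there is no consistent rule.

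Now suppose that every member of $\mathcal K\cap\mathcal A$ is such a combination. Assume, for a contradiction, that $f\in\mathcal A$ is a mixture of members of $\mathcal K\cap\mathcal S$. Then $f$ is invariant, so $f=\sum_iq_ie_i$ with $q_i>0$ and distinct ergodic laws $e_i$. These laws are absolutely continuous.

Let $G_i$ be the Borel set of points whose orbits have empirical laws converging weakly to $e_i$. The sets $G_i$ are disjoint, and $f(\bigcup_iG_i)=1$ by the ergodic theorem. Hence $\mu(\bigcup_iG_i)=1$ for some $\mu\in\mathcal K\cap\mathcal S$. Integrating the ergodic averages of bounded continuous functions against $\mu$ gives

$$\mu=\sum_i\mu(G_i)\,e_i,$$

which contradicts the singularity of $\mu$. Theorem 1(a) therefore provides a consistent rule. □

## References

[1] L. Ambrosio, S. Di Marino and G. Savaré (2015) On the duality between $p$-modulus and probability measures. *J. Eur. Math. Soc.* **17** 1817–1853.

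[2] P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij (2026) Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

[3] T. M. Cover (1973) On determining the irrationality of the mean of a random variable. *Ann. Statist.* **1** 862–871.

[4] A. Dembo and Y. Peres (1994) A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[5] L. Devroye and G. Lugosi (2002) Almost sure classification of densities. *J. Nonparametr. Stat.* **14** 675–698.

[6] J. Diestel and J. J. Uhl (1977) *Vector Measures.* Amer. Math. Soc.

[7] M. Ermakov (2015) On consistent hypothesis testing. arXiv:1403.6296.

[8] R. H. Farrell (1962) Representation of invariant measures. *Illinois J. Math.* **6** 447–467.

[9] T. W. Körner (1986) On the theorem of Ivašev-Musatov III. *Proc. London Math. Soc.* (3) **53** 143–192.

[10] C. Kraft (1955) Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* **2** 125–141.

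[11] S. P. Lalley and A. Nobel (2003) Indistinguishability of absolutely continuous and singular distributions. *Statist. Probab. Lett.* **62** 145–154.

[12] M. Larsson, J. Ruf and A. Ramdas (2026) A complete characterization of testable hypotheses. arXiv:2601.05217.

[13] L. Le Cam and L. Schwartz (1960) A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31** 140–150.

[14] R. R. Phelps (2001) *Lectures on Choquet's Theorem*, 2nd ed. Springer.

[15] A. Ramdas (2026) A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.

[16] S. Solecki (1994) Covering analytic sets by families of closed sets. *J. Symbolic Logic* **59** 1022–1031.

[17] M. Talagrand (1981) Separation of orthogonal sets of measures (results of G. Mokobodzki). *Abstracta, 9th Winter School on Abstract Analysis*, 173–175.
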